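# Wilks' inequality for smeary Fréchet means: a parity law for profile empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical likelihood test of a simple hypothesis on a Fréchet mean is unaffected by smeariness, the degeneracy of the Hessian of the Fréchet function. This article studies $K$-sample and composite hypotheses, where the mean must be profiled out, and finds that validity is governed by a parity. Consider moment conditions with nonsingular covariance that identify a parameter locally at some finite order, with a Jacobian of any rank. If a generic just-identified subsystem has odd Brouwer degree, the profile statistic is asymptotically stochastically no larger than the chi-squared law with the classical degrees of freedom. The proof combines resolution of singularities with a cohomological form of Gromov's Gaussian waist inequality. For Fréchet means, the classical critical value is shown to be valid when the population gradients have homogeneous leading terms of arbitrary unknown orders, and under directional smeariness of finite order when the gradients do not cancel. On compact manifolds it is uniformly valid over uniformly identified classes of centrally symmetric bounded densities. It can fail otherwise. For $K$-sample problems of finite order in dimension $m\ge2$, the least favorable limit is $\frac12\chi^2_{Km-2}+\frac12\chi^2_{Km-1}$, and it is attained on the sphere.

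Keywords: empirical likelihood; Fréchet mean; singular Jacobian; smeariness; waist inequality

## 1 Introduction

Comparing groups is a basic task in the analysis of directions, shapes and other data on manifolds. The standard tests for equality of Fréchet means rest on the central limit theorem of Bhattacharya and Patrangenaru (2005), which needs an invertible Hessian. On circles and spheres the Hessian can degenerate, and the sample mean then converges slowly to a non-Gaussian limit (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019). This phenomenon is called smeariness.

Kurisu and Otsu (2026) showed that empirical likelihood avoids the problem for a simple hypothesis, because the statistic is evaluated only at the true mean. This robustness does not extend to their other tests. Their composite test needs the degree of smeariness to be known or estimated, and their two-sample test assumes nonsingular Hessians. The Hotelling tests of Pal (2026) also invert a Hessian, and the bootstrap tests of Hundrieser, Eltzner and Huckemann (2024) are designed for smeariness in finite samples. Confidence sets that tolerate smeariness, such as those of Kurisu and Otsu or of Miyazaki (2026), can be projected or intersected, but this gives no credit for the estimated parameter. For two samples in dimension $m$, projecting the joint empirical likelihood region uses $2m$ degrees of freedom instead of $m$.

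We ask whether the ordinary profile empirical likelihood test, with its ordinary critical value, survives smeariness. With $q$ moment conditions and $d$ parameters, the limit of such a statistic is typically the squared distance from a Gaussian vector to a tangent cone (Chernoff, 1954; Drton, 2009). For a full-rank Jacobian the cone is a $d$-dimensional subspace, and the limit is $\chi^2_{q-d}$. Under smeariness the cone can be curved, depends on unknown higher derivatives, and may contain no subspace of dimension two.

Our main result bounds the limit without identifying the cone. Every singularity of finite order has a parity, which is the Brouwer degree modulo two of a generic just-identified subsystem. When the parity is odd, $\chi^2_{q-d}$ is an asymptotic stochastic upper bound (Theorem 1). A companion result for nearly antisymmetric moment maps allows the populations to drift with the sample size (Theorem 2).

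Fréchet means are well suited to this criterion, since a gradient has degree one at an isolated minimum. Theorem 3 establishes validity of the classical critical value in three settings: smeariness with a homogeneous leading term, smeariness of finite order without cancellation between the gradients, and centrally symmetric populations. The test uses no Hessian, order of smeariness, bootstrap or tuning parameter. Theorem 4 shows that some restriction is needed, and finds the exact worst case among $K$-sample problems of finite order.

The closest statistical results concern a rank deficiency of one or second-order identification. Rotnitzky, Cox, Bottai and Robins (2000) found an odd–even dichotomy for parametric likelihood with information of corank one. Dovonon and Renault (2013) showed that the overidentification test over-rejects under second-order identification. Theorem 1 extends the odd half of the dichotomy, as an inequality, to every corank and every finite order. Andrews and Mikusheva (2016) and Chaudhuri and Zivot (2011) handle weakly identified nuisance parameters by changing the critical value or the statistic, whereas we change neither.

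The geometric tool descends from the waist inequality of Gromov (2003). Akopyan and Karasev (2020, Theorem 4.2) proved a version for zero sets of odd maps. Our cones are not given in that form, so we prove a cohomological version. Its proof uses Gromov's convex partitions, Akopyan and Karasev's choice of centers by optimal transport, and Steenrod squares, which Karasev and Volovikov (2013) used in waist problems. Symmetry of real analytic tangent cones and parity of degrees in algebraic families have been studied by Ghomi and Howard (2014) and Parusiński and Szafraniec (1997), respectively.

Section 2 sets up the testing problem. Section 3 presents the general results, Section 4 applies them to Fréchet means, and Section 5 concludes. All proofs are in the Appendix.

### Notation

We write $A'$ for a transpose, $\|\cdot\|$ for the Euclidean or Riemannian norm, and $\mathbb B_\delta$ for the closed ball of radius $\delta$ about $0\in\mathbb R^d$. The vector $Z$ is standard normal in $\mathbb R^q$, with law $\gamma$, and $\chi^2_0=0$. The letters $c$ and $C$ denote positive constants. Cohomology has coefficients in $\mathbb Z_2$. If $\pm$ acts freely on $\Omega$, then $w\in H^1(\Omega/\pm)$ is the class of the double cover $\Omega\to\Omega/\pm$; odd maps pull $w$ back to $w$. Probabilities of nonmeasurable events are outer probabilities.

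## 2 Background

### 2.1 Fréchet means and smeariness

Let $\mathcal M$ be a complete connected Riemannian manifold of dimension $m$, with distance $d_{\mathcal M}$. Population $k\in\{1,\dots,K\}$ has Fréchet function $F_k(p)=\mathbb E[d_{\mathcal M}^2(p,X_k)]$, whose minimizers are its Fréchet means. The score is
$$g(x,p)=-2\log_p x\in T_p\mathcal M,$$
where $\log_px$ is a measurably chosen initial velocity of a minimizing geodesic $[0,1]\to\mathcal M$ from $p$ to $x$. For a smooth embedded submanifold $\mathcal N$ of dimension $d\ge1$, we test
$$H_0:\ \text{the $K$ populations have a common Fréchet mean }\mu\in\mathcal N. \tag{1}$$
The $K$-sample problem is the case $\mathcal N=\mathcal M$. A composite one-sample hypothesis is the case $K=1$.

Write $f_k=F_k\circ\exp_\mu$. Eltzner and Huckemann (2019) consider expansions
$$f_k(y)=f_k(0)+\sum_{j=1}^m T_j|(Ry)_j|^r+o(\|y\|^r), \tag{2}$$
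with $T_j>0$ and a rotation $R$. The sample mean then converges at rate $n^{-1/(2r-2)}$, and it is smeary when $r>2$. Smeariness is called directional when the order of growth of $f_k$ depends on the direction.

### 2.2 Profile empirical likelihood

Our general results apply to arbitrary estimating equations. Let $\{X_{ki}\}_{i=1}^{n_k}$, $k=1,\dots,K$, be independent random samples, and put $n=\sum_kn_k$. Sample $k$ has a moment function $g_k(x,\theta)\in\mathbb R^{q_k}$, where $\theta$ ranges over a $d$-dimensional manifold and $1\le d\le q=\sum_kq_k$. Following Owen (2001), define
$$\ell_k(\theta)=2\sup_\lambda\sum_{i=1}^{n_k}\log\{1+\lambda'g_k(X_{ki},\theta)\},\qquad T_n=\inf_\theta\sum_{k=1}^K\ell_k(\theta),$$
where $\lambda$ is restricted so that the logarithms are defined. We use a chart in which the true value is $\theta=0$, and set
$$G_k(\theta)=\mathbb E[g_k(X_k,\theta)],\qquad G=(G_1',\dots,G_K')',\qquad V_k=\mathbb E[g_k(X_k,0)g_k(X_k,0)'].$$

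Under standard conditions, including a full-rank Jacobian, $T_n\xrightarrow{d}\chi^2_{q-d}$ (Qin and Lawless, 1994). We say that *Wilks' inequality* holds if
$$\limsup_{n\to\infty}\mathbb P\{T_n>t\}\le\mathbb P\{\chi^2_{q-d}>t\}\quad\text{for every }t>0. \tag{3}$$
For $q>d$, this makes the classical test asymptotically valid at every level. For (1), we take $g_k=g$ and minimize over $\mathcal N$, so that $q-d=Km-d$. The value of $\ell_k$ does not depend on the basis chosen in $T_p\mathcal M$.

## 3 Main results

We begin with fixed populations.

**Assumption 1.** *For each $k$, $G_k(0)=0$, the matrix $V_k$ is finite and positive definite, and $\mathbb E\|g_k(X_k,\theta)-g_k(X_k,0)\|^2\to0$ as $\theta\to0$.*

**Assumption 2.** *For some integer $s\ge1$, the map $G$ is $C^s$ and satisfies $\|G(\theta)\|\ge c\|\theta\|^s$ near $0$. Moreover, $n_k/n\to\rho_k>0$ for each $k$.*

We call the first part of Assumption 2 *finite order*. The case $s=1$ is the usual rank condition. By the Łojasiewicz inequality, every real analytic $G$ with an isolated zero has finite order. The functions $g_k$ need not be differentiable, and no Donsker condition is imposed.

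**Definition 1.** A $d\times q$ matrix $A$ is *admissible* if $\|AG(\theta)\|\ge c\|G(\theta)\|$ near $0$ for some $c>0$. In that case, $\deg(AG)$ is the Brouwer degree of $AG/\|AG\|$ on a small sphere about $0$. For $d=1$, it equals $\frac12\{\operatorname{sgn}AG(\delta)-\operatorname{sgn}AG(-\delta)\}$ for small $\delta>0$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) Almost every matrix $A$ is admissible, and $\deg(AG)$ has the same parity for all admissible $A$.*

*(ii) If this parity is odd, then Wilks' inequality (3) holds.*

**Remark 1. [Role of parity]** A full-rank Jacobian gives degree $\pm1$, so the regular case is odd and the bound is attained there. If $d=1$ and $G(\theta)=b\theta^a+o(|\theta|^a)$ with $b\ne0$, the parity is that of $a$. The over-rejection found by Dovonon and Renault (2013) corresponds to $a=2$. For general $d$, odd parity is a sufficient condition; we do not claim that it is necessary.

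**Remark 2. [Other criteria]** The proof uses empirical likelihood only through the quadratic expansion in Lemma 3, at finitely many deterministic sequences. The conclusion therefore also holds for the continuously updated GMM criterion, and for the two-step GMM criterion when the efficient weight matrix is consistently estimated.

Odd parity forces the tangent cone to contain a symmetric part that is topologically nontrivial. The next result converts this property into a probability bound.

**Proposition 1.** *Let $S\subset\mathbb R^q$ be closed, with $0\in S=-S$, and let $0\le\kappa<q$. If $w^\kappa=0$ on $(\mathbb R^q\setminus S)/\pm$, then*
$$\mathbb P\{\operatorname{dist}^2(Z,S)\le t\}\ge\mathbb P\{\chi^2_\kappa\le t\}\quad\text{for every }t>0.$$

Equality holds for a subspace of codimension $\kappa$. Since $S$ need not be a cone, the proposition also applies when the populations, and hence $G_k$ and $V_k$, depend on $n$. For positive definite $V_k$, put
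$$h_k=V_k^{-1/2}g_k,\qquad D_n(\theta)=\big(\sqrt{n_k}\,\mathbb E[h_k(X_k,\theta)]\big)_{k=1}^K\in\mathbb R^q.$$

**Assumption 3.** *We have $\min_kn_k\to\infty$, and the following conditions hold for some $\delta_n\to0$.*

*(i) For each $k$, $G_k(0)=0$, the variables $\|h_k(X_k,0)\|^2$ are uniformly integrable in $n$, and $\sup_{\theta\in\mathbb B_{\delta_n}}\mathbb E\|h_k(X_k,\theta)-h_k(X_k,0)\|^2\to0$.*

*(ii) There are continuous maps $O_n:\mathbb B_{\delta_n}\to\mathbb R^q$ with $O_n(-\theta)=-O_n(\theta)$ such that*
$$\min_{\|\theta\|=\delta_n}\|O_n(\theta)\|\to\infty,\qquad \sup_{\theta\in\mathbb B_{\delta_n}}\frac{\|D_n(\theta)-O_n(\theta)\|}{1+\|O_n(\theta)\|}\to0.$$

**Theorem 2.** *Under Assumption 3, Wilks' inequality (3) holds.*

## 4 Tests for Fréchet means

### 4.1 Validity of the classical critical value

We return to hypothesis (1).

**Assumption 4.** *The point $\mu\in\mathcal N$ minimizes each $F_k$. Each $F_k$ is finite and is $C^1$ near $\mu$, and each $\mathbb E[g(X_k,\mu)g(X_k,\mu)']$ is positive definite.*

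Appendix A.5 shows that this implies Assumption 1, with $G$ equal to the stacked gradients $(\nabla F_k)_k$ evaluated along $\mathcal N$. The support may meet the cut locus. We write $\nabla_{\mathcal N}$ for the gradient of the restriction to $\mathcal N$.

**Theorem 3.** *Suppose Assumption 4 holds and $\min_kn_k\to\infty$. In each of the following cases,*
$$\limsup_{n\to\infty}\mathbb P\{T_n>t\}\le\mathbb P\{\chi^2_{Km-d}>t\}\quad\text{for every }t>0.$$

*(i) (Homogeneous smeariness.) For each $k$,*
$$\nabla f_k(y)=\nabla H_k(y)+o(\|y\|^{r_k-1}),$$
*where $H_k$ is $C^1$, even, positive away from $0$, and positively homogeneous of some degree $r_k>1$.*

*(ii) (No cancellation.) Assumption 2 holds, and there are weights $a_k\ge0$ such that*
$$\sum_k\|\nabla F_k(p)\|\le C\,\Big\|\nabla_{\mathcal N}\sum_ka_kF_k(p)\Big\|\quad\text{for }p\in\mathcal N\text{ near }\mu. \tag{4}$$

*(iii) (Central symmetry.) The manifold is compact and has an isometry $\sigma$ with $\sigma(\exp_\mu y)=\exp_\mu(-y)$ and $\sigma\mathcal N=\mathcal N$. The populations range over a class $\mathcal F$ of $K$-tuples of $\sigma$-invariant laws with uniformly bounded densities. For some $\delta_0>0$ and every $\delta\in(0,\delta_0)$,*
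$$\inf_{\mathcal F}\ \inf\Big\{\sum_k\|\nabla F_k(p)\|:\ p\in\mathcal N,\ \delta\le d_{\mathcal M}(p,\mu)\le\delta_0\Big\}>0.$$
*In this case the conclusion holds with $\sup_{\mathcal F}\mathbb P$ in place of $\mathbb P$.*

Case (i) contains (2) whenever that expansion can be differentiated once, as it can when $r$ is an even integer and $f_k$ is $C^r$. The orders, the leading forms and the score covariances may all differ between populations, and the ratios of the sample sizes are unrestricted. Case (iii) allows directional smeariness, flatness of infinite order, and Hessians that tend to zero at any rate as $n$ grows.

**Remark 3. [Checking (4)]** Case (ii) needs neither symmetry nor a homogeneous leading term. In a $K$-sample problem of finite order, (4) holds in each of the following situations.

- One population is the least smeary, meaning that $\|\nabla F_k\|\le C\|\nabla F_1\|$ near $\mu$ for all $k$. Take $a_1=1$ and the other weights zero. This includes equal Fréchet functions, and the case where one Hessian is nonsingular.
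- $K=2$, and near $\mu$ the angle between the two gradients stays away from $\pi$ wherever both are nonzero. Take $a_1=a_2=1$.
- $m=1$. Minimality forces the lowest-order terms of the $f_k'$ to have a common sign, so equal weights work.

**Remark 4. [Why a waist inequality is needed]** Let $m=K=2$, and take
$$H_1=y_1^4+y_2^4,\qquad H_2=(y_1+y_2)^4+(y_1-y_2)^4.$$
Both have the form (2). The map $(\nabla H_1,\nabla H_2)$ is an invertible linear transform of $(y_1^3,y_1^2y_2,y_1y_2^2,y_2^3)$. Its image is a cone over a twisted cubic, which contains lines but no plane. The usual device of finding a subspace inside the cone gives only the bound $\chi^2_3$. Theorem 3 gives $\chi^2_2$.

**Remark 5. [Other losses]** Squared distance enters the proofs of cases (i) and (ii) only through Assumption 1 and the identity $G_k=\nabla F_k$. Both cases therefore apply to any loss with these properties. The Fréchet median of a population with a density is an example.

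### 4.2 The least favorable case

When the gradients cancel, the classical critical value can fail. The next result gives the exact worst case.

**Theorem 4.** *Let $\mathcal N=\mathcal M$, $K\ge2$ and $m\ge2$.*

*(i) Under Assumptions 2 and 4, for every $t>0$,*
$$\limsup_{n\to\infty}\mathbb P\{T_n>t\}\le\tfrac12\mathbb P\{\chi^2_{Km-2}>t\}+\tfrac12\mathbb P\{\chi^2_{Km-1}>t\}. \tag{5}$$

*(ii) On $\mathbb S^m$ there are populations with positive polynomial densities and a common unique Fréchet mean that satisfy these assumptions, and for which $\mathbb P\{T_n>t\}$ converges to the right side of (5) for every $t>0$.*

Consider two samples on a surface, at the 5% level. The classical critical value is $5.991$, and projection gives $9.488$. The value $7.045$ obtained from (5) is valid for every problem of finite order and cannot be lowered on $\mathbb S^2$. In the example of part (ii), the classical test has limiting size about $8.1\%$.

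Theorem 1, Theorem 3(i)–(ii) and Theorem 4 are pointwise statements. The example in part (ii) is a limit in total variation of non-smeary populations. Hence the classical critical value is not uniformly valid even over all non-smeary populations, and a restriction such as that in Theorem 3(iii) is needed for uniformity.

**Remark 6. [Search region and power]** The upper bounds use only deterministic points tending to $\mu$. They remain valid if the infimum is restricted to a data-dependent region that contains a fixed neighborhood of $\mu$ in $\mathcal N$ with probability tending to one. Such a restriction can exclude common critical points that are not means.

On $\mathbb S^m$, for any sequence of populations with densities and comparable sample sizes, Appendix A.6 gives
$$T_n^{1/2}\ge c\sqrt n\,\inf_p\sum_k\|\nabla F_k(p)\|-O_p(1), \tag{6}$$
where $p$ runs over the search region. Suppose that $\|\nabla F_k(p)\|\ge c\,d_{\mathcal M}^{\,r-1}(p,\mu_k)$ there for $k=1,2$. Then the power tends to one when $n^{1/(2r-2)}d_{\mathcal M}(\mu_1,\mu_2)\to\infty$. Thus the test resolves differences at the rate of the smeary sample mean without knowing $r$.

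## 5 Conclusion

When the Jacobian is singular, the chi-squared limit of profile empirical likelihood is generally lost, but at odd singularities of finite order it remains as an upper bound. For Fréchet means, this justifies the classical $K$-sample and composite tests under homogeneous smeariness, under finite-order smeariness without cancellation, and under central symmetry. In the remaining $K$-sample problems of finite order, a sharp mixture bound applies. All these results assume that the mean is locally identified. Calibration for mean sets of positive dimension is left open.

## A Appendix

### A.1 Proof of Proposition 1

We first record a consequence of the construction of Steenrod squares.

**Lemma 1.** *Let $\varpi:E\to\bar E$ be a double cover of manifolds, with deck involution $\iota$ and class $\omega\in H^1(\bar E)$. Let $\zeta\in H^\kappa(\bar E)$ with $\kappa\ge1$. If $\varpi^*\zeta$ vanishes on an open set $U$ with $U\cup\iota U=E$, then $\sum_{i=0}^\kappa\omega^{\kappa-i}\operatorname{Sq}^i\zeta=0$.*

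*Proof.* Let $Y=K(\mathbb Z_2,\kappa)$, with fundamental class $e$ and base point $*$, and put
$$Y^{(2)}=\big(S^\infty\times_{\mathbb Z_2}(Y\wedge Y)\big)\big/(\mathbb{RP}^\infty\times *).$$
There is a class $\lambda\in H^{2\kappa}(Y^{(2)})$ whose pullback under the diagonal map $\mathbb{RP}^\infty\times Y\to Y^{(2)}$ is $\sum_iw^{\kappa-i}\times\operatorname{Sq}^ie$ (Hatcher, 2002, Section 4.L).

Represent $\zeta$ by a map $\bar f:\bar E\to Y$, and put $f_0=\bar f\circ\varpi$. Shrinking the cover $\{U,\iota U\}$ gives a closed set $U_0\subset U$ with $U_0\cup\iota U_0=E$. The restriction of $f_0$ to $U$ is null-homotopic. Cut off this null-homotopy with a function that equals one on $U_0$ and is supported in $U$. This gives a homotopy $f_s:E\to Y$ with $f_1(U_0)\subset\{*\}$.

Let $h:E\to S^\infty$ be equivariant. The maps $x\mapsto[h(x),f_s(x)\wedge f_s(\iota x)]$ descend to a homotopy of maps $\bar E\to Y^{(2)}$. At $s=0$, the pullback of $\lambda$ is the stated sum. At $s=1$, the map is constant. ∎

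If $\kappa=0$, the hypothesis of the proposition means that $S=\mathbb R^q$. Assume $\kappa\ge1$. We partition $\mathbb R^q$ into convex cells that are centered on $S$ and are mostly close to $\kappa$-dimensional.

*Step 1: Cells and centers.* Let $J=\binom q{\kappa+1}$ and $N=JR$ for an integer $R\ge1$. Let $L_1,\dots,L_N$ list each coordinate subspace of dimension $\kappa+1$ exactly $R$ times, and let $\mathbb S_j$ be the unit sphere of $L_j$. For $u\in\mathbb S_1\times\dots\times\mathbb S_j$, define open convex cells recursively by
$$Q(\emptyset)=\mathbb R^q,\qquad Q(u,v)=\{z\in Q(u):v'z>b(u,v)\},$$
where $b(u,v)$ is the unique median of $v'Z$ given $Z\in Q(u)$. The cells $Q(u,v)$ and $Q(u,-v)$ bisect $Q(u)$. By induction, $Q(-u)=-Q(u)$, and the indicator of $Q(u)$ is continuous in $u$ as an element of $L^1(\gamma)$.

For $u$ of length $N$, let $\gamma_u$ be $\gamma$ conditioned on $Q(u)$. There is an almost everywhere unique gradient $\tau_u$ of a convex function that pushes $\gamma$ to $\gamma_u$ (McCann, 1995). Since $Q(u)$ is convex, $\tau_u$ is 1-Lipschitz by the contraction theorem of Caffarelli (2000); see also Akopyan and Karasev (2020, Section 6). Define the center $a(u)=\tau_u(0)$.

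Uniqueness gives $a(-u)=-a(u)$. The map $a$ is also continuous. Indeed, $\|\tau_u(0)\|\le(2^N+1)\mathbb E\|Z\|$, so the maps $\tau_u$ form a relatively compact family under locally uniform convergence. If $u^i\to u$, every limit of $\tau_{u^i}$ is the gradient of a convex function and pushes $\gamma$ to $\gamma_u$. It therefore equals $\tau_u$.

*Step 2: All centers can be placed on $S$.* Put $B_N=\{u:a(u)\notin S\}$. For $j=N-1,\dots,1$, put
$$B_j=\{u:\ \text{for every }v\in\mathbb S_{j+1},\ (u,v)\in B_{j+1}\text{ or }(u,-v)\in B_{j+1}\}.$$
These sets are symmetric, and they are open because the spheres are compact. We claim that $w^\kappa=0$ on each $B_j/\pm$. For $j=N$, this follows by pulling back along the odd map $a$.

Suppose the claim holds for $j+1$. Apply Lemma 1 with
$$E=(B_j\times\mathbb S_{j+1})/\pm,\qquad \iota[u,v]=[u,-v],\qquad \bar E=(B_j/\pm)\times\mathbb{RP}^\kappa,$$
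and with $\zeta=w^\kappa\times1$ and $U=E\cap(B_{j+1}/\pm)$. The definition of $B_j$ gives $U\cup\iota U=E$. The projection $(u,v)\mapsto u$ is odd, so $\varpi^*\zeta=w^\kappa$, which vanishes on $U$.

Let $\nu$ generate $H^1(\mathbb{RP}^\kappa)$. Over each copy of $\mathbb{RP}^\kappa$ the cover is the antipodal one. Hence $\omega=1\times\nu+\omega_0\times1$ for some $\omega_0\in H^1(B_j/\pm)$. In the Künneth decomposition of $\sum_i\omega^{\kappa-i}\operatorname{Sq}^i\zeta$, the coefficient of $\nu^\kappa$ is therefore $w^\kappa$. The sum vanishes, which proves the claim.

Since $w^\kappa\ne0$ on $\mathbb S_1/\pm$, there is a pair $\pm u_1\notin B_1$. Whenever $u\notin B_j$ and $j<N$, there is a $v$ for which both $(u,v)$ and $(u,-v)$ lie outside $B_{j+1}$. Continuing, we obtain a binary tree of bisections whose $2^N$ final cells all have their centers in $S$.

*Step 3: Most cells are thin.* For a probability measure $\eta$ with a finite mean, define
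$$\operatorname{th}(\eta)=\sum_L\ \inf_{v\in L,\ \|v\|=1,\ b\in\mathbb R}\int|v'z-b|\,d\eta(z),$$
where $L$ runs over the $J$ coordinate subspaces of dimension $\kappa+1$.

Let $\mathcal G_j$ be generated by the level-$j$ cell containing $Z$, and put $M_j=\mathbb E[Z\mid\mathcal G_j]$. Let $v_j$ and $b_j$ be the normal and median used to split the level-$(j-1)$ cell containing $Z$. The two halves have equal probability, so
$$\Delta_j:=\mathbb E\big[\,|v_j'Z-b_j|\ \big|\ \mathcal G_{j-1}\big]=|v_j'(M_j-M_{j-1})|.$$
Orthogonality of martingale increments gives $\sum_j\mathbb E\Delta_j^2\le q$. For each $L$, some $j$ with $L_j=L$ thus has $\mathbb E\Delta_j\le\sqrt{q/R}$. Using this $(v_j,b_j)$ in the infimum for every final cell, we obtain
$$2^{-N}\sum_u\operatorname{th}(\gamma_u)\le J\sqrt{q/R}, \tag{7}$$
where the sum is over the final cells.

*Step 4: Thin cells concentrate near their centers.* Fix $t,\epsilon>0$. We claim that there is an $\epsilon_0>0$ with the following property. Every 1-Lipschitz gradient map $\tau$ with $\operatorname{th}(\tau_\#\gamma)\le\epsilon_0$ satisfies
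$$\mathbb P\{\|\tau(Z)-\tau(0)\|^2<t+\epsilon\}\ge\mathbb P\{\chi^2_\kappa\le t\}-\epsilon. \tag{8}$$

Otherwise there are maps $\tau_i$ that violate (8) and have $\operatorname{th}((\tau_i)_\#\gamma)\to0$. Translate them so that $\tau_i(0)=0$. A subsequence converges locally uniformly to a 1-Lipschitz gradient map $\tau=\nabla\psi$ with $\tau(0)=0$. Since $\|\tau_i(z)\|\le\|z\|$, we may pass to the limit in the definition of $\operatorname{th}$. Each $L$ then contains a unit vector $v$ for which $v'\tau$ is constant, and hence zero.

Thus the subspace $\mathcal V=\{v:v'\tau\equiv0\}$ meets every $L$ nontrivially. Every subspace has a coordinate complement, so $\dim\mathcal V\ge q-\kappa$. The function $\psi$ is constant along $\mathcal V$. Hence $\|\tau(Z)\|\le\|\Pi Z\|$, where $\Pi$ is the projection onto $\mathcal V^\perp$ and has rank at most $\kappa$. Fatou's lemma now contradicts the choice of the $\tau_i$.

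Finally, apply (8) to the final cells. By (7) and Markov's inequality, the fraction of cells with $\operatorname{th}(\gamma_u)>\epsilon_0$ tends to zero as $R\to\infty$. All centers lie in $S$, so
$$\mathbb P\{\operatorname{dist}^2(Z,S)<t+\epsilon\}\ge\mathbb P\{\chi^2_\kappa\le t\}-\epsilon.$$
Let $\epsilon\downarrow0$. ∎

### A.2 Two auxiliary lemmas

The first lemma is used to verify the hypothesis of Proposition 1.

**Lemma 2.** *Let $0<R\le\infty$ and $\mathcal A=\{z\in\mathbb R^q:0<\|z\|<R\}/\pm$. Let $\mathcal W$ be a smooth $d$-manifold without boundary, and let $\psi:\mathcal W\to\mathcal A$ be smooth and proper. Suppose that, for a regular value $r$ of $\|\psi\|$, the closed manifold $\mathcal W_r=\{\|\psi\|=r\}$ satisfies $\langle\psi^*w^{d-1},[\mathcal W_r]\rangle=1$. Then $w^{q-d}=0$ on $\mathcal A\setminus\psi(\mathcal W)$.*

*Proof.* Let $\zeta\in H^{q-d}(\mathcal A)$ be the Poincaré dual of the locally finite cycle $\psi_*[\mathcal W]$. It vanishes on $\mathcal A\setminus\psi(\mathcal W)$. By transversality, its restriction to $\{\|z\|=r\}/\pm\cong\mathbb{RP}^{q-1}$ is dual to $\psi_*[\mathcal W_r]$, which is nonzero. The only nonzero class in $H^{q-d}(\mathcal A)$ is $w^{q-d}$. ∎

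For the second lemma, put $Z_n=\big(n_k^{-1/2}\sum_ih_k(X_{ki},0)\big)_{k=1}^K$. Note that for fixed populations, Assumption 1 implies Assumption 3(i) for every $\delta_n\to0$.

**Lemma 3.** *Suppose that $\min_kn_k\to\infty$ and Assumption 3(i) holds. Then $Z_n\xrightarrow{d}Z$. If $\theta_n\in\mathbb B_{\delta_n}$ is deterministic and $D_n(\theta_n)$ is bounded, then*
$$\sum_k\ell_k(\theta_n)=\|Z_n+D_n(\theta_n)\|^2+o_p(1). \tag{9}$$

*Proof.* The first assertion is Lindeberg's theorem. Fix $k$, and put $\xi_i=h_k(X_{ki},\theta_n)$ and $e_i=\xi_i-h_k(X_{ki},0)$. Since $\mathbb E\|e_i\|^2\to0$, both $n_k^{-1/2}\sum_i(e_i-\mathbb Ee_i)$ and $n_k^{-1}\sum_i\|e_i\|^2$ are $o_p(1)$. Hence $\sqrt{n_k}\,\bar\xi$ is the $k$-th block of $Z_n+D_n(\theta_n)$ up to $o_p(1)$. Together with uniform integrability, this gives
$$\sqrt{n_k}\,\bar\xi=O_p(1),\qquad n_k^{-1}\sum_i\xi_i\xi_i'\xrightarrow{p}I,\qquad\max_i\|\xi_i\|=o_p(\sqrt{n_k}). \tag{10}$$
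By (10) and Taylor's formula, uniformly for $\lambda$ in bounded sets,
$$\sum_i\log(1+n_k^{-1/2}\lambda'\xi_i)=\sqrt{n_k}\,\lambda'\bar\xi-\tfrac12\|\lambda\|^2+o_p(1).$$
By concavity, the maximizer is $O_p(1)$. Therefore $\ell_k(\theta_n)=n_k\|\bar\xi\|^2+o_p(1)$. ∎

### A.3 Proof of Theorem 1

Let $\Lambda$ be the set of limit points of $G(\theta)/\|G(\theta)\|$ as $\theta\to0$, and let $\mathcal C=\{r\xi:r\ge0,\ \xi\in\Lambda\}$ be the tangent cone. Let $\Gamma$ be the Taylor polynomial of $G$ of degree $s$. Assumption 2 gives $G-\Gamma=o(\|G\|)$. Hence $G$ and $\Gamma$ have the same cone and the same admissible matrices. They also have the same degrees, by a straight-line homotopy.

*Step 1: Resolution.* Apply Hironaka's theorem to $\|\Gamma\|^2$, in the form stated by Atiyah (1970). It gives a real analytic manifold $W$ and a proper analytic map $\beta$ from $W$ to a neighborhood of $0$ with two properties. First, $\beta$ is an isomorphism outside the compact set $\mathcal D=\beta^{-1}(0)$. Second, every point of $W$ is the center of a chart in which $\|\Gamma\circ\beta\|^2$ is a monomial times a nonvanishing analytic function.

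The exponents are even by nonnegativity, so the monomial is $x^{2a}$ for a multi-index $a$. Each coordinate of $\Gamma\circ\beta$ is $O(|x^a|)$ and is therefore divisible by $x^a$. Thus, locally,
$$\Gamma\circ\beta(x)=x^a\,\tilde\Gamma(x),\qquad\tilde\Gamma\text{ analytic and nowhere zero}. \tag{11}$$
The lines spanned by $\tilde\Gamma$ agree on overlaps, and define an analytic map $\phi:W\to\mathbb{RP}^{q-1}$.

By properness, the elements of $\Lambda$ are exactly the vectors $\pm\tilde\Gamma(e)/\|\tilde\Gamma(e)\|$ with $e\in\mathcal D$, where the sign is that of $x^a$ on some orthant of the chart centered at $e$. Along the diagonal of that orthant, $\Gamma\circ\beta=\pm t^{|a|}\{\tilde\Gamma(e)+o(1)\}$ as $t\downarrow0$. Two facts follow.

(a) For every $z\in\mathcal C$, there is a sequence $\theta_n\to0$ with $\sqrt n\,G(\theta_n)\to z$.

(b) If some exponent $a_i$ at $e$ is odd, then $\mathcal C$ contains the entire line $\phi(e)$.

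Let $\mathcal E$ be the set of pairs consisting of a point of $\mathcal D$ and a local branch $\{x_i=0\}$ through it with $a_i$ odd. The branches provide charts, which make $\mathcal E$ a closed, possibly empty, $(d-1)$-manifold immersed in $W$. We also write $\phi$ for the induced map on $\mathcal E$.

*Step 2: Parity.* A matrix $A$ is admissible if and only if it annihilates none of the lines $\phi(e)$, $e\in\mathcal D$. These lines form a family with at most $d-1$ parameters, and annihilating a given line is a condition of codimension $d$. Hence almost every $A$ is admissible. We show that, for every admissible $A$,
$$\deg(A\Gamma)\equiv\langle\phi^*w^{d-1},[\mathcal E]\rangle\pmod2. \tag{12}$$
This proves part (i), since the right side does not involve $A$.

For small $\delta$, the set $W_\delta=\beta^{-1}(\mathbb B_\delta)$ is a compact manifold with boundary $\partial\mathbb B_\delta$. The lines spanned by $A\tilde\Gamma$ define a smooth map $\phi_A:W_\delta\to\mathbb{RP}^{d-1}$. By Sard's theorem, choose a unit vector $v$ such that $[v]$ is a regular value of $\phi_A$, of its restriction to the boundary, and of its restriction to each stratum of $\mathcal D$.

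Then $I=\phi_A^{-1}([v])$ is a compact one-dimensional manifold with its endpoints on $\partial W_\delta$. It meets $\mathcal D$ transversally in finitely many points, each of which lies on a single branch. On $I$ we can write $A\Gamma\circ\beta=\varsigma v$, where $\varsigma$ is continuous and vanishes exactly on $I\cap\mathcal D$. By (11), $\varsigma$ changes sign exactly at the crossings of odd branches.

On a circle in $I$, the number of sign changes is even. On an arc, it is congruent modulo two to the number of endpoints with $\varsigma>0$. The endpoints with $\varsigma>0$ are the preimages of the regular value $v$ under $A\Gamma/\|A\Gamma\|$ on $\partial\mathbb B_\delta$. Their number is congruent to $\deg(A\Gamma)$.

The total number of sign changes is the number of preimages of $[v]$ in $\mathcal E$. It is therefore congruent to $\langle\phi_A^*w^{d-1},[\mathcal E]\rangle$. Finally, $A$ maps each line $\phi(e)$ isomorphically onto $\phi_A(e)$, so $\phi_A^*w=\phi^*w$. This proves (12).

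*Step 3: Reduction to the cone.* Put $\Psi=\operatorname{diag}(\sqrt{\rho_k}\,V_k^{-1/2})$, and let $z_1,z_2,\dots$ be dense in $\mathcal C$. By (a) and Lemma 3, for each fixed $J$,
$$T_n\le\min_{j\le J}\|Z_n+\Psi z_j\|^2+o_p(1).$$
Let $n\to\infty$ and then $J\to\infty$. Since $-Z$ has the law of $Z$, we obtain, for either parity,
$$\limsup_{n\to\infty}\mathbb P\{T_n>t\}\le\mathbb P\{\operatorname{dist}^2(Z,\Psi\mathcal C)\ge t\}. \tag{13}$$

*Step 4: The odd case.* Let $S$ be the union of the lines $\Psi\phi(e)$, $e\in\mathcal E$. By (b), $S\subset\Psi\mathcal C$. Take $R=\infty$ and $\mathcal W=\mathcal E\times(0,\infty)$. Let $\psi(e,r)$ be the pair of vectors of length $r$ on the line $\Psi\phi(e)$. An invertible linear map preserves $w$, so (12) verifies the hypothesis of Lemma 2 when the parity is odd.

Proposition 1, with $\kappa=q-d$, now shows that $\operatorname{dist}^2(Z,\Psi\mathcal C)$ is stochastically no larger than $\chi^2_{q-d}$. The latter has no atom at any $t>0$, so (13) gives (3). ∎

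### A.4 Proof of Theorem 2

We may assume that $O_n$ is smooth, after replacing it with the odd part of a polynomial that approximates it uniformly within $1/n$. Put
$$R_n=\min_{\|\theta\|=\delta_n}\|O_n(\theta)\|,\qquad S_n=O_n(\mathbb B_{\delta_n})\cup\{z:\|z\|\ge R_n\}.$$

Apply Lemma 2 with $R=R_n$, with $\mathcal W=\{\theta\in\mathbb B_{\delta_n}:0<\|O_n(\theta)\|<R_n\}/\pm$, and with the proper map induced by $O_n$. To check its hypothesis, take a regular value $r\in(0,R_n)$ and a sufficiently small $\epsilon>0$. The set
$$\{\theta\in\mathbb B_{\delta_n}:\|\theta\|\ge\epsilon,\ \|O_n(\theta)\|\le r\}/\pm$$
is a cobordism in $(\mathbb R^d\setminus\{0\})/\pm$ between $\mathcal W_r$ and $\mathbb{RP}^{d-1}$. Hence $\langle w^{d-1},[\mathcal W_r]\rangle=1$. By Proposition 1, $\operatorname{dist}^2(Z,S_n)$ is stochastically no larger than $\chi^2_{q-d}$ for all large $n$.

Now fix $C,\epsilon>0$. Choose deterministic points $\theta_{n1},\dots,\theta_{nJ}$ whose images form an $\epsilon$-net of $O_n(\mathbb B_{\delta_n})\cap\{\|z\|\le2C\}$. The number $J$ can be taken independent of $n$. At these points $D_n=O_n+o(1)$, so (9) applies.

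If $\|Z_n\|\le C$, a point of $S_n$ nearest to $-Z_n$ has norm at most $2C$, because $0\in S_n$. Once $R_n>2C$, this point belongs to the image of $O_n$. Consequently, on the event $\|Z_n\|\le C$,
$$T_n^{1/2}\le\operatorname{dist}(-Z_n,S_n)+\epsilon+o_p(1).$$
The functions $\operatorname{dist}(\cdot,S_n)$ are all 1-Lipschitz. By Skorokhod's representation of $Z_n\xrightarrow{d}Z$, for $2\epsilon<\sqrt t$,
$$\limsup_{n\to\infty}\mathbb P\{T_n>t\}\le\mathbb P\{\chi^2_{q-d}>(\sqrt t-2\epsilon)^2\}+\mathbb P\{\|Z\|\ge C\}.$$
Let $\epsilon\downarrow0$ and $C\to\infty$. ∎

### A.5 Proof of Theorem 3

We first verify Assumption 1, by an argument related to Le and Barden (2014). By the first variation formula, the one-sided derivative of $d_{\mathcal M}^2(\cdot,x)$ at $p$ in the direction $v$ is $\min_u\{-2\langle u,v\rangle\}$. Here $u$ runs over the initial velocities of the minimizing geodesics from $p$ to $x$. For $p$ near $\mu$, dominated convergence gives
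$$\langle\nabla F_k(p),v\rangle=\mathbb E\big[\min_u\{-2\langle u,v\rangle\}\big].$$
Applying this to $v$ and $-v$, with $v$ running over a basis, shows that $u$ is almost surely unique. Hence $\mathbb E[g(X_k,p)]=\nabla F_k(p)$.

Limits of minimizing geodesics are minimizing, so $g(X_k,p)\to g(X_k,\mu)$ almost surely as $p\to\mu$. Since $\|g(X_k,p)\|=2d_{\mathcal M}(p,X_k)$, the convergence also holds in mean square.

Express the score as a covector in normal coordinates at $\mu$. Parametrize $\exp_\mu^{-1}(\mathcal N)$ near $0$ as a graph $y(\theta)$ over $T_\mu\mathcal N$. Then $y(\theta)=P\theta+O(\|\theta\|^2)$ for a matrix $P$ of rank $d$, and
$$G_k(\theta)=\nabla f_k(y(\theta)).$$

*Proof of (i).* Euler's identity gives $\|\nabla H_k(P\theta)\|\ge c\|\theta\|^{r_k-1}$. Continuity and homogeneity of $\nabla H_k$ give $G_k(\theta)=\nabla H_k(P\theta)+o(\|\theta\|^{r_k-1})$. Define
$$O_n(\theta)=\big(\sqrt{n_k}\,V_k^{-1/2}\nabla H_k(P\theta)\big)_{k=1}^K,$$
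which is odd because each $H_k$ is even. Let $\delta_n\to0$ so slowly that $\sqrt{n_k}\,\delta_n^{r_k-1}\to\infty$ for every $k$. Assumption 3 holds, and Theorem 2 applies.

*Proof of (ii).* Put $f(\theta)=\sum_ka_kf_k(y(\theta))$ and $A=P'[a_1I_m,\dots,a_KI_m]$. The chain rule gives $\nabla f=AG+o(\|G\|)$, and (4) gives $\|\nabla f\|\ge c\|G\|$. Thus $A$ is admissible and $\deg(AG)=\deg(\nabla f)$.

The origin is a local minimizer and an isolated critical point of the $C^1$ function $f$. At such a point the gradient has degree one (Amann, 1982). Theorem 1 applies.

*Proof of (iii).* It suffices to treat an arbitrary sequence of members of $\mathcal F$. The scores are bounded. Their mean-square continuity at $\mu$ is uniform over $\mathcal F$, by dominated convergence under the volume measure and the bound on the densities.

The volume of $\{x:|\langle\log_\mu x,v\rangle|\le\epsilon\}$ tends to zero with $\epsilon$, uniformly over unit vectors $v$. The eigenvalues of $V_k$ are therefore bounded away from zero, uniformly over $\mathcal F$. This proves Assumption 3(i).

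Each $f_k$ is even and $y(-\theta)=-y(\theta)$, so $D_n$ is continuous and odd. The identification condition allows us to choose $\delta_n\to0$ so slowly that $\min_{\|\theta\|=\delta_n}\|D_n(\theta)\|\to\infty$. Apply Theorem 2 with $O_n=D_n$. ∎

### A.6 Proof of Theorem 4

*Proof of (i).* Here $\theta=y$ and $q=Km$. The set $\Lambda$ is a decreasing intersection of closures of images of punctured balls. It is therefore connected, since $m\ge2$.

The first nonzero homogeneous term in the Taylor expansion of $G$ is $(\nabla H_k)_k$, where the $H_k$ are forms of a common degree $r$. Minimality of $\mu$ gives $H_k\ge0$, and some $H_k$ is nonzero, so $r$ is even. Approaching $0$ from both sides along a line on which this term is nonzero shows that $\Lambda$ contains an antipodal pair.

The set of unit vectors in $\Psi\mathcal C$ is thus connected and contains a pair $\pm e$. So it contains a vector at every angle to $e$. It follows that $\Psi\mathcal C$ contains a point with any prescribed component along $e$ and any prescribed length of the orthogonal component.

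Write $Z=(e'Z)e+Z_\perp$, and condition on $e'Z$ and $\|Z_\perp\|$. Choose $z\in\Psi\mathcal C$, depending only on these two values, with
$$e'z=e'Z,\qquad\|z_\perp\|=b:=\{(\|Z_\perp\|^2-t)_+\}^{1/2}.$$
If $b=0$, then $\|Z-z\|^2\le t$. If $b>0$, this inequality is equivalent to $Z_\perp'z_\perp/b\ge b$.

Let $e_2$ be a fixed unit vector orthogonal to $e$. By rotational invariance, in either case the conditional probability of $\|Z-z\|^2\le t$ equals that of
$$\|Z_\perp\|^2-(e_2'Z)_+^2\le t.$$
The left side is the squared distance from $Z$ to a half-plane, and its law is $\frac12\chi^2_{q-2}+\frac12\chi^2_{q-1}$. Now (13) gives (5).

*Proof of (ii).* On $\mathbb S^m\subset\mathbb R^{m+1}$, put $u=p_1$, $v=1-p_{m+1}$ and
$$\Phi_\pm(p)=(u\pm v)^2+v^2.$$
Both functions have the north pole $\mu$ as their unique minimizer.

*Step 1: The populations.* By the Funk–Hecke formula, integration against $\arccos^2(p'x)$ multiplies spherical harmonics of degree $l$ by a scalar $\lambda_l$. Let $\xi$ be one coordinate of a uniform point on $\mathbb S^m$, and write $\arccos^2\xi=\pi^2/4-\pi\arcsin\xi+\arcsin^2\xi$. Up to positive factors,
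$$\lambda_1=-\mathbb E[\xi\arcsin\xi]<0,\qquad\lambda_2=\operatorname{Cov}(\arcsin^2\xi,\xi^2)>0.$$
Divide the harmonics of degrees one and two in $\Phi_\pm$ by $\lambda_1$ and $\lambda_2$, multiply by a small $\epsilon>0$, and add the constant one. The result is a positive polynomial density with respect to the uniform law, and its Fréchet function is a constant plus $\epsilon\Phi_\pm$. Use the plus sign for $k=1$ and the minus sign for $k\ge2$. Assumption 4 holds.

Adding a small positive multiple of $v$ to $\Phi_\pm$ makes the Hessians nonsingular and changes the densities arbitrarily little. This justifies the remark on uniformity in Section 4.2.

*Step 2: The cone.* In normal coordinates, $\nabla u\to e_1$ and $\nabla v\to0$ at $\mu$. Hence
$$G=2\epsilon(ub_1+vb_2)+o(|u|+v),$$
where $b_1=(e_1,\dots,e_1)$ and $b_2=(e_1,-e_1,\dots,-e_1)$ are linearly independent. In particular, $\|G\|\ge c\|y\|^2$, so the problem has finite order. Moreover, $G$ lies within $o(\|G\|)$ of the half-plane $\mathcal C_0=\mathbb Rb_1+[0,\infty)b_2$.

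There is no other common critical point. Off the great circle $p_2=\dots=p_m=0$, the differentials of $u$ and $v$ are independent and $(u,v)\ne(0,0)$, so $\nabla\Phi_+\ne0$. On the circle, write $u=\sin\varphi$ and $v=1-\cos\varphi$. The derivative of $\Phi_++\Phi_-$ is $4\sin\varphi\,(2-\cos\varphi)$, which vanishes only at $\varphi=0$ and $\varphi=\pi$. At $\varphi=\pi$, the derivative of $\Phi_+-\Phi_-=4uv$ is $-8$.

*Step 3: The lower bound.* Let $\bar g_k(p)$ be the mean score in sample $k$. We have $\|g\|\le2\pi$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Taking $\lambda=\bar g_k(p)/(8\pi^2)$ gives
$$\ell_k(p)\ge n_k\|\bar g_k(p)\|^2/(8\pi^2). \tag{14}$$

For $x\ne\pm p$,
$$g(x,p)=-2\arccos(p'x)\,\frac{x-(p'x)p}{\|x-(p'x)p\|}.$$
The first factor is bounded and Lipschitz in $p$. The coordinates of the second factor form bounded semialgebraic families, which are VC classes. The scores and their pairwise products therefore have polynomial uniform covering numbers, and form Donsker classes (van der Vaart and Wellner, 1996, Chapter 2). For populations with densities, the choice of $g$ at $x=-p$ affects at most one summand and is negligible. In particular,
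$$\sup_p\sqrt{n_k}\,\|\bar g_k(p)-\nabla F_k(p)\|=O_p(1),$$
uniformly over such populations. With (14), this proves (6).

Now let $\hat p$ minimize $\sum_k\ell_k$ to within $1/n$. Since $T_n\le\sum_k\ell_k(\mu)=O_p(1)$, the same two bounds give $\sqrt n\,\|\nabla F_k(\hat p)\|=O_p(1)$ for all $k$. By Step 2, $\hat p\xrightarrow{p}\mu$.

Let $\hat\theta$ be the normal coordinate of $\hat p$. Asymptotic equicontinuity and the uniform law of large numbers give (10), and hence (9), at $\hat\theta$. Also, $\sqrt n\,G(\hat\theta)$ lies within $o_p(1)$ of $\mathcal C_0$. Therefore
$$T_n=\|Z_n+\sqrt n\,\Psi G(\hat\theta)\|^2+o_p(1)\ge\operatorname{dist}^2(-Z_n,\Psi\mathcal C_0)+o_p(1).$$
The set $\Psi\mathcal C_0$ is a half-plane, so the right side converges in distribution to the mixture in (5). Together with part (i), this proves the result. ∎
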